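# A Multi-Scale High-Gain Observer and the Limits of Linear Time-Invariant Control with Actuators of Unknown Timescale

Claude

*Autonomous unpublished manuscript*

**Abstract.** *An actuator that evolves on the timescale of an extended high-gain observer can destabilize the closed loop. The usual remedy is to model the actuator inside the observer. We determine what can be achieved when its timescale is unknown. The plant is a chain of $n$ integrators with matched uncertainty and unconstrained input. The actuator is stable, linear and lags its command, and its timescale may lie anywhere in $[0,\bar\tau]$. We prove that linear time-invariant feedback can make the disturbance-to-output gain $\delta$ arbitrarily small, uniformly in the timescale, if and only if the actuator's phase lag never reaches $180^\circ$. For $n\ge2$, the same condition decides whether smooth time-invariant feedback can give exponential stability against every prescribed linear bound on the uncertainty. Necessity follows from a Bode-type integral that also determines the cost of accuracy. With one unknown lag, the least bandwidth has order $\bar\tau\delta^{-2/n}$. With two equal lags, it grows exponentially in $\bar\tau\delta^{-1/n}$. With three or more, $\delta$ cannot fall below a constant times $\bar\tau^n$. Sufficiency follows from a high-gain observer averaged over many timescales. For nonlinear multi-input plants with constant inertia, it recovers the transient of a target system, uniformly over independent actuator timescales.*

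## 1 Introduction

Extended high-gain observers (EHGOs) allow an uncertain nonlinear plant to follow the transient of a chosen linear system to any prescribed accuracy [1]. This property is called performance recovery. It is obtained by making the observer fast, so eventually the observer becomes as fast as the actuators.

Boss and Srivastava [2] met this difficulty on a multi-rotor. They showed in simulation that omitting the rotor lag from the EHGO causes severe oscillation, and they analyzed and flew a design that contains a model of the lag. Their analysis uses the exact time constant, while their simulations tolerated an error of a factor of two. Recent quadrotor work confirms the benefit of an actuator model and reports that the resulting designs tolerate less unmodeled lag than PID control [3]. This raises a basic question: must the timescale of the actuator be known for performance recovery to be possible?

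Several lines of work bear on this question. Khalil [4] showed that high-gain observer feedback tolerates actuators that are sufficiently fast relative to the state feedback loop. Praly and Jiang [5] obtained semiglobal stabilization with minimum-phase input dynamics of given relative degree. Classical high-gain synthesis treats minimum-phase families with uniform high-frequency behavior [6,7]. That uniformity is lost when a time constant can approach zero.

The closest work is that of Jo, Joo and Shim [8]. They showed that a fast disturbance observer is easily destabilized by an error in the relative degree, and identified cases in which stability survives. Hoagg and Bernstein [9] stabilized plants of unknown, bounded relative degree by adapting a gain. Kim and Chen [10] optimized the time constant of a disturbance observer with a fixed filter shape. These results concern particular architectures. Bounds over all linear time-invariant (LTI) controllers are known for the gain and delay margins of unstable plants [11,12]. We know of no corresponding result for disturbance rejection through an actuator of unknown timescale.

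We study a chain of integrators driven through stable, linear, lagging actuators with unconstrained inputs, and make three contributions.

First, we find the exact threshold. LTI feedback achieves arbitrary accuracy over all timescales in $[0,\bar\tau]$ precisely when the actuator's phase lag stays below $180^\circ$. The impossibility holds for controllers of every order, stable or not, whatever actuator model they contain. For $n\ge2$, it extends to robust exponential stabilization by smooth time-invariant feedback.

Second, we prove an integral lower bound on bandwidth and match its growth for one lag and for two equal lags. Two lags require exponential bandwidth. They also require a controller order that grows almost linearly with $\bar\tau\delta^{-1/n}$. No retuning of a linear observer of fixed order therefore gives arbitrary accuracy.

Third, below the threshold we prove nonlinear performance recovery for multi-input plants with uncertain constant inertia. The observer runs no actuator model, and no timescale separation between observer and actuators is required. It averages many timescales, so that only a small fraction of them contributes phase lag at any one frequency.

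Section 2 describes the system, and Section 3 gives the design. Section 4 states the results, Section 5 evaluates the bounds numerically, and Section 6 concludes. The proofs are in the appendices.

**Table 1: Principal symbols**

| Symbol | Meaning |
|---|---|
| $A$, $\tau$, $\Theta$ | Actuator shape, timescale and phase lag |
| $C$, $L=C/s^n$ | Controller, and loop with an ideal actuator |
| $\delta$, $W=(2\delta)^{-1/n}$ | Accuracy and its associated frequency |
| $B$ | Last unit-gain frequency of $L$ |
| $\lambda$, $k$ | Control parameters |
| $\epsilon$, $N$ | Slowest observer timescale and number of timescales |
| $Q$ | Closed first quadrant of $\mathbb C$ |

## 2 System Dynamics

### 2.1 Plant Dynamics

Consider the tracking error dynamics
$$Jy^{(n)}=f(t,x)+Mv,\qquad x=(y,\dot y,\dots,y^{(n-1)}),\tag{1}$$
where $n\ge1$, only $y\in\mathbb R^p$ is measured, and $v\in\mathbb R^q$ is the vector of actuator outputs. The unknown function $f$ collects nonlinearities, disturbances and the motion of the reference.

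**Assumption 1 (Plant).** *The unknown matrix $J$ is constant and symmetric, with eigenvalues in a known interval $[J_-,J_+]\subset(0,\infty)$. The matrix $M$ is known and has full row rank. The function $f$ is continuous, locally Lipschitz in $x$, and satisfies $\|f(t,x)\|\le\bar f(\|x\|)$ for a known nondecreasing function $\bar f$.*

The body-rate dynamics of a multi-rotor have this form with $n=1$. Its attitude and altitude dynamics, linearized about hover, have this form with $n=2$. In both cases $M$ is the allocation matrix.

The response to be recovered is that of an exponentially stable target
$$y_*^{(n)}=-Kx_*,\qquad x_*(0)=x(0).\tag{2}$$

### 2.2 Actuator Dynamics

Actuator $i$ has a known shape $A_i$, an unknown gain $g_i$, and an unknown timescale $\tau_i$:
$$v_i=g_iA_i(\tau_is)\,u_i,\qquad 0<g_-\le g_i\le g_+,\qquad 0\le\tau_i\le\bar\tau.\tag{3}$$
The bounds are known. The actuator state is that of a fixed minimal realization of $A_i$ with $d/dt$ replaced by $\tau_i\,d/dt$. The value $\tau_i=0$ denotes the ideal actuator $v_i=g_iu_i$.

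**Assumption 2 (Lagging Actuator).** *Each shape $A$ is real rational, stable and strictly proper, has no zeros on the imaginary axis, and satisfies $A(0)=1$. Its phase lag $\Theta(\nu)$, the continuous branch of $-\arg A(j\nu)$ with $\Theta(0)=0$, is positive for $\nu>0$.*

Assumptions 1 and 2 hold throughout.

**Definition 1 (Subcritical Actuator).** *The shape $A$ is subcritical if $\Theta(\nu)<\pi$ for every $\nu>0$.*

Under Assumption 2, this is the strict negative imaginary property of [13]. A *chain of lags* is a shape $\prod_{l=1}^m(1+\theta_ls)^{-1}$ with all $\theta_l>0$. It is subcritical exactly when $m\le2$. Every stable second-order actuator without zeros is also subcritical. The rotor model of [2], linearized about hover, is a single lag.

### 2.3 Accuracy and Bandwidth

The limitations already appear in the scalar plant
$$y^{(n)}=f+A(\tau s)u.\tag{4}$$
For a proper real rational controller $u=-C(s)y$, define
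$$L=\frac{C(s)}{s^n},\qquad H_\tau=\frac1{s^n+C(s)A(\tau s)},\qquad B=\sup\{\omega>0:|L(j\omega)|\ge1\}.\tag{5}$$
Here $H_\tau$ is the transfer function from $f$ to $y$, and we call $B$ the bandwidth. When $\tau=0$, the gain from measurement noise to control at frequency $B$ is at least $B^n/2$.

**Definition 2 (Attenuating Controller).** *The controller $C$ is $\delta$-attenuating on an interval if, for each $\tau$ in that interval, it internally stabilizes (4) with $f=0$ and gives $\|H_\tau\|_\infty\le\delta$.*

Let $W=(2\delta)^{-1/n}$. By the maximum principle, a $\delta$-attenuating controller has $|s^nH_\tau(s)|\le1/2$ on the right half of the circle $|s|=W$. Equivalently,
$$|1+L(s)A(\tau s)|\ge2\qquad\text{for }|s|=W,\ \operatorname{Re}s\ge0,\tag{6}$$
where the left side is infinite at a pole.

## 3 Control and Observer Design

In this section all the $A_i$ are subcritical.

### 3.1 Multi-Scale High-Gain Observer

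For $\epsilon>0$ and an integer $N\ge1$, let
$$\Phi(s)=\frac1N\sum_{l=0}^{N-1}\frac1{1+2^{-l}\epsilon s},\qquad F(s)=\Phi(s)^{n+1}.\tag{7}$$
The observer maps a measured signal $e$ to $\hat e=F(s)e$. It is a cascade of $n+1$ stages, each of which averages $N$ first-order filters.

Since $F$ has relative degree $n+1$, the signals $\hat e,\dots,\hat e^{(n)}$ are linear functions of the observer state. They estimate $e,\dots,e^{(n-1)}$ and the extended state $e^{(n)}$. For $N=1$, the last estimate is that of the standard EHGO with binomial gains and no input term. Cascaded observers appear in [14], and geometric pole spacing is a familiar way to flatten phase [15].

**Lemma 1 (Averaging over Timescales).** *For $\operatorname{Re}s\ge0$,*
$$|\Phi|\le1,\qquad\operatorname{Re}\Phi>0,\qquad|\Phi-1|\le\epsilon|s|,\qquad|\operatorname{Im}\Phi|\le4/N.$$

The proof is in Appendix A.

### 3.2 Output Feedback Control

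The control law is
$$u=-M^\top C(s)\,e,\qquad C(s)=k\,\frac{(s+\lambda)^{n+1}}{s+(n+2)\lambda}\,F(s).\tag{8}$$
The scalar filter $C$ is stable and strictly proper, and has order at most $(n+1)N+1$. For regulation we take $e=y$.

For performance recovery we add a short start-up, which keeps the unknown initial derivatives from exciting the high-gain loop. Apply $u=0$ on $[0,t_0]$. Interpolate $y$ at the times $lt_0/n$, $l=1,\dots,n$, by a polynomial of degree at most $n-1$. At time $t_0$, initialize a copy $y_c^{(n)}=-Kx_c$ of the target with the derivatives of this polynomial. From then on, run (8) from zero state with $e=y-y_c$.

### 3.3 Choice of Parameters

Let $\mathcal C=\{a\ne0:-\pi<\arg a\le0\}$. This set is closed under addition and positive scaling, and it contains no negative real number.

**Lemma 2 (Values of a Subcritical Actuator).** *If $A$ is subcritical, then $A(w)\in\mathcal C$ and $\operatorname{Re}[wA(w)]\ge0$ for every $w\in Q$.*

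The proof is in Appendix A.

Define
$$G(z)=\frac{z^n(z+n+2)}{(z+1)^{n+1}}=1+\frac1z+O(z^{-2}).$$
Let $\bar G=\sup_{\operatorname{Re}z\ge0}|G(z)|\ge1$, and fix $R\ge1$ such that
$$|zG(z)-z-1|\le\tfrac12\qquad\text{for }|z|\ge R.\tag{9}$$
Both constants depend only on $n$.

Put $b_-=g_-\operatorname{eig}_{\min}(MM^\top)/J_+$ and $b_+=g_+\|M\|^2/J_-$. Let $\mathcal K$ be the set of sums $\sum_ib_ia_i$ with
$$b_i\ge0,\qquad b_-\le\sum_ib_i\le b_+,\qquad a_i\in A_i(Q)\cup\{0\}.$$
Define $\mathcal K_\lambda$ in the same way, but with $a_i\in\{A_i(w):w\in Q,\ |w|\le R\bar\tau\lambda\}$. Both sets are compact. By Lemma 2, $\mathcal K\subset\mathcal C\cup\{0\}$ and $\mathcal K_\lambda\subset\mathcal C$.

We require the following for some $\eta\in(0,1]$ and all $s\in Q$, where $Z=6R/\eta$:
$$k|a|\ge4\bar G\qquad(a\in\mathcal K_\lambda),\tag{10a}$$
$$|1+kF(s)a|\ge\frac{\eta}{1+\epsilon|s|}\qquad(a\in\mathcal K),\tag{10b}$$
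$$|F(s)-1|\le(n+1)\epsilon|s|,\tag{10c}$$
$$\epsilon\lambda\le\frac1{8(n+1)\bar GZ^2}.\tag{10d}$$

These conditions can be met for every $\lambda>0$. First choose $k$ to satisfy (10a). Then set
$$\eta=\tfrac12\min_{0\le k'\le k,\ a\in\mathcal K}|1+k'a|>0,\qquad N\ge\frac{4(n+1)k}{\eta}\max_{a\in\mathcal K}|a|.\tag{11}$$
Lemma 1 gives (10c). It also shows that $F(s)$ is within $4(n+1)/N$ of $(\operatorname{Re}\Phi(s))^{n+1}\in[0,1]$. Hence
$$|1+kF(s)a|\ge\eta\qquad(s\in Q,\ a\in\mathcal K),\tag{12}$$
which implies (10b). Finally, choose $\epsilon$ small enough for (10d).

## 4 Stability Analysis

We first show that the design succeeds for subcritical actuators. We then bound every LTI controller from below and compare the two results.

### 4.1 Uniform Disturbance Attenuation

Let $\mathcal A(s)=\operatorname{diag}(g_iA_i(\tau_is))$. With $e=y$, the transfer matrix from $f$ to $y$ is $P^{-1}$, where
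$$P(s)=Js^n+C(s)M\mathcal A(s)M^\top.$$

**Lemma 3 (Uniform Attenuation).** *Let all the $A_i$ be subcritical. The following statements hold uniformly over the admissible $J$, $g_i$ and $\tau_i$.*

*(i) Let $F$ in (8) be any stable real rational filter of relative degree $n+1$ for which (10a)–(10d) hold. Then the linear closed loop is internally stable, and*
$$\|s^iP(s)^{-1}\|\le\frac{12(n+2)}{J_-}\,\lambda^{i-n}\qquad(\operatorname{Re}s\ge0,\ 0\le i<n).\tag{13}$$

*(ii) There is a constant $c$, independent of $\lambda$, with the following property. For the design of Section 3.3 with $\lambda\ge1$ and $\epsilon$ sufficiently small, the impulse response $h$ from $f$ to $x$ satisfies $\int_0^\infty\|h(t)\|\,dt\le c/\lambda$.*

The proof is in Appendix B.

### 4.2 Performance Recovery Under Output Feedback

**Theorem 1 (Performance Recovery).** *Let all the $A_i$ be subcritical. For every $\rho,\delta>0$, there are parameters $\lambda,k,N,\epsilon,t_0$ for which the controller of Section 3.2, with start-up, keeps all signals bounded and gives*
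$$\|x(t)-x_*(t)\|\le\delta\qquad\text{for all }t\ge0.$$
*The same parameters work for all admissible $f$, $J$ and $g_i$, all $(\tau_1,\dots,\tau_q)\in[0,\bar\tau]^q$, and all plant and actuator initial states of norm at most $\rho$.*

The proof is in Appendix C. The bound $\bar\tau$ need not be small. Some actuators may be slower than the target while others are as fast as the observer.

**Remark 1.** Theorem 1 also holds for actuators made of two cascaded lags with independent unknown time constants in $[0,\bar\tau]$. If the two factors have phase lags $\phi_1,\phi_2$ at $s\in Q$, their product has modulus at most $\cos\phi_1\cos\phi_2\le\cos^2\frac{\phi_1+\phi_2}2$. Its values therefore lie in a fixed compact subset of $\mathcal C\cup\{0\}$, and they are bounded away from zero for bounded $s$. Lemma 2 applies to each such actuator, and their orders, peak gains and free responses are uniformly bounded. The proofs use nothing else.

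### 4.3 A Bandwidth Integral

For $r>1$, let $\nu(r)$ be the first frequency at which $|A(j\nu)|=1/r$. The phase margin of the constant-gain loop $rA$ at that frequency is
$$\operatorname{PM}(r)=\pi-\Theta(\nu(r)).$$
For $W>0$, let
$$\kappa=\min\{1/|A(w)|:|w|=\bar\tau W,\ \operatorname{Re}w\ge0\}.$$
For a chain of lags, $\kappa=1/|A(j\bar\tau W)|$.

**Theorem 2 (Bandwidth Integral).** *Let $C$ internally stabilize (4), with $f=0$, and satisfy (6) for every $\tau\in[\underline\tau,\bar\tau]$. Assume either that $\underline\tau=0$, or that $A$ is a chain of lags with $\Theta(\underline\tau B)<\pi$. Put $r_0=1/|A(j\underline\tau B)|$ and suppose that $\kappa>r_0$. Then:*

*(i) $\Theta<\pi$ on $[0,\nu(r)]$ for every $r\in(r_0,\kappa)$.*

*(ii) The bandwidth satisfies*
$$\ln\frac{4B}{W}\ \ge\ \frac\pi2\int_{r_0}^{\kappa}\frac{dr}{r\operatorname{PM}(r)}.\tag{14}$$

*(iii) If $\kappa\ge2r_0$ and $\beta:=\frac4\pi\sup_{\kappa/2<r<\kappa}\operatorname{PM}(r)\le\frac12$, then the order $D$ of $C$ satisfies*
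$$D+n\ \ge\ \frac{\ln2}{8\beta\,[1+\ln(1+1/\beta)]}.\tag{15}$$

The proof is in Appendix D.

Bode's gain–phase relation [16] explains the form of (14). A slowly varying minimum-phase loop with phase lag $\phi$ loses gain at logarithmic slope about $2\phi/\pi$. When the timescale is unknown, each gain level $r$ is the crossover level for some actuator, so the lag at that level must stay below $\operatorname{PM}(r)$. The theorem needs neither slow variation nor any restriction on the poles and zeros of $C$. Its proof treats robust stability as a statement about omitted values, as in [11], and applies the length–area method [17].

### 4.4 The Threshold

**Theorem 3 (The $180^\circ$ Threshold).** *For the plant (4) and any $\bar\tau>0$, the following are equivalent:*

*(i) $A$ is subcritical.*

*(ii) For every $\delta>0$, some LTI controller is $\delta$-attenuating on $[0,\bar\tau]$.*

*If $n\ge2$, they are also equivalent to:*

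*(iii) For every $\ell>0$, there is a finite-dimensional controller $\dot\chi=\varphi_1(\chi,y)$, $u=\varphi_2(\chi,y)$, with $\varphi_1,\varphi_2$ zero at the origin and $C^1$ near it, that makes the origin locally exponentially stable for all $\tau\in[0,\bar\tau]$ and all $f$ with $|f(t,x)|\le\ell\|x\|$.*

*If (i) fails, there is $c>0$, depending only on $A$ and $n$, such that every $\delta$-attenuating controller on $[0,\bar\tau]$ has $\delta\ge c\bar\tau^n$.*

The proof is in Appendix E. Statement (iii) covers EHGO designs whose saturations are inactive near the origin.

**Remark 2.** The order $\bar\tau^n$ is attained by ignoring the actuator. By the small-gain theorem, any strictly proper $C_1$ that stabilizes $1/s^n$ is $\delta_1$-attenuating on $[0,\tau_1]$ for some $\delta_1,\tau_1>0$. With $\lambda=\tau_1/\bar\tau$, the controller $\lambda^nC_1(s/\lambda)$ achieves $\delta=\delta_1(\bar\tau/\tau_1)^n$. Above the threshold, no LTI design improves on this by more than a constant factor.

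### 4.5 The Cost of an Unknown Timescale

Let $A=(1+s)^{-m}$. If $\tau$ is known, the controller can cancel the actuator and reach accuracy $\delta$ with fixed order and a loop crossover frequency of order $W$. The next theorem describes the case of unknown $\tau$.

**Theorem 4 (One, Two and Three Lags).** *Let $A=(1+s)^{-m}$, $W=(2\delta)^{-1/n}$ and $X=\bar\tau W$. Let $B^*$ and $D^*$ be the infimal bandwidth and the least order of $\delta$-attenuating controllers on $[0,\bar\tau]$. There are constants $c$ and $X_0$, depending only on $n$, such that:*

*(i) If $m=1$ and $X\ge X_0$, then $X/8\le B^*/W\le cX$.*

*(ii) If $m=2$ and $X\ge X_0$, then*
$$\frac{e^{\pi X/2}}{48}\le\frac{B^*}{W}\le e^{cX},\qquad\frac{X}{c\ln X}\le D^*\le cX.$$

*(iii) If $m\ge3$ and $X>\tan(\pi/m)$, no such controller exists.*

The proof is in Appendix F.

**Remark 3.** A positive lower bound $\underline\tau$ does not remove these costs. For $m\ge3$ and $X>\tan(\pi/m)$, Theorem 2(i) forces $B\ge\tan(\pi/m)/\underline\tau$. The bandwidth must thus reach the timescale of the fastest possible actuator. For $m=2$, the calculation in Appendix F gives $\ln(4B/W)\ge\frac\pi2(X-\underline\tau B-\frac\pi2)$ whenever $\underline\tau B<X$.

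## 5 Numerical Illustration

Take $n=2$ and $\tau\in[0,\bar\tau]$, where $\bar\tau=0.059$ s is the rotor time constant measured in [2]. Table 2 evaluates the two-lag bound (18) of Appendix F.

**Table 2: Lower bounds for every LTI controller with two equal lags**

| $\delta$ (s²) | $W$ (rad/s) | $B$ (rad/s) is at least |
|---|---|---|
| $2\times10^{-4}$ | 50 | $1.8\times10^2$ |
| $5\times10^{-5}$ | 100 | $2.9\times10^4$ |
| $1.25\times10^{-5}$ | 200 | $5.4\times10^8$ |

With three equal lags, no LTI controller achieves $\delta<\bar\tau^2/6\approx5.8\times10^{-4}$ s².

For scale, the 100 Hz implementation in [2] has a Nyquist frequency of 314 rad/s. Our bounds are for continuous time, so this comparison is only indicative. It suggests that identifying the timescale becomes necessary in practice as soon as a second lag matters.

## 6 Conclusions and Future Directions

For integrator chains with lagging actuators of unknown timescale, LTI feedback reaches arbitrary accuracy exactly when the phase lag stays below $180^\circ$. Below this threshold, a multi-scale observer recovers the target transient for nonlinear plants with constant inertia. The required bandwidth is polynomial for one lag and exponential for two.

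The recovery theorem does not cover input limits or state-dependent input gains. The impossibility results do not cover time-varying or nonsmooth controllers, or adaptive schemes without an exponentially stable equilibrium. Natural next steps are a sampled-data version of (14) and the removal of the logarithmic gap in Theorem 4(ii).

## Appendix A: Proofs of Lemmas 1 and 2 (Filter and Actuator Properties)

*Lemma 1.* The first three bounds hold for each term of (7), and hence for the average. For $\operatorname{Re}w\ge0$,
$$\Big|\operatorname{Im}\frac1{1+w}\Big|\le\frac{|w|}{1+|w|^2}\le\min(|w|,|w|^{-1}).$$
Along the sequence $w=2^{-l}\epsilon s$, the terms with $|w|\le1$ sum to at most 2, and so do the remaining terms. ∎

*Lemma 2.* The function $wA(w)$ is nonconstant, bounded and analytic in the right half-plane. At $w=\pm j\nu$, its real part is $\nu|A(j\nu)|\sin\Theta(\nu)\ge0$. Its real part is therefore positive in the open half-plane. In particular, $A>0$ on $[0,\infty)$.

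The bounded harmonic function $\operatorname{Im}A$ vanishes on the positive real axis and is negative on the positive imaginary axis. It is therefore negative in the interior of $Q$. Hence $A(Q)\subset\mathcal C$. ∎

## Appendix B: Proof of Lemma 3 (Uniform Attenuation)

*(i)* By conjugate symmetry, it suffices to take $s\in Q$. Put $z=s/\lambda$. For a unit vector $\xi\in\mathbb C^p$,
$$\xi^*P(s)\xi=(\xi^*J\xi)\,\lambda^n\frac{(z+1)^{n+1}}{z+n+2}\,\big[G(z)+kF(s)a\big],\tag{16}$$
where
$$a=\sum_ib_iA_i(\tau_is),\qquad b_i=\frac{g_i|(M^\top\xi)_i|^2}{\xi^*J\xi}.$$
We have $a\in\mathcal K$, and $a\in\mathcal K_\lambda$ when $|z|\le R$. Lemma 2 gives $\operatorname{Re}(za)\ge0$. We claim that
$$|G+kFa|\ge\frac1{8(1+|z|)}.\tag{17}$$
For $|z|\le Z$, conditions (10c) and (10d) give $\bar G|F-1|\le|z|/(8Z^2)$, and in particular $|F|\ge1/2$. We consider three ranges.

If $|z|\le R$, then (10a) gives $|G+kFa|\ge2\bar G-\bar G\ge1$.

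If $R\le|z|\le Z$, then (9) gives $\operatorname{Re}[z(G+ka)]\ge1/2$. Hence
$$|G+kFa|\ge|F|\,|G+ka|-\bar G|F-1|\ge\frac1{4|z|}-\frac1{8|z|}=\frac1{8|z|}.$$

If $|z|\ge Z$, then (9), (10b) and $\epsilon\lambda\le1/Z$ give
$$|z|\,|G+kFa|\ge\frac{\eta}{|z|^{-1}+\epsilon\lambda}-\frac32\ge\frac{\eta Z}2-\frac32\ge\frac32.$$
This proves (17).

Since $\|P\xi\|\ge|\xi^*P\xi|$, the matrix $P(s)$ is invertible and
$$\|s^iP^{-1}\|\le\frac{\lambda^{i-n}}{J_-}\,\frac{8(1+|z|)\,|z|^i\,|z+n+2|}{|z+1|^{n+1}}.$$
The bounds $\max(1,|z|)\le|z+1|$, $1+|z|\le\sqrt2\,|z+1|$ and $|z+n+2|\le(n+2)|z+1|$ now yield (13).

Up to a nonzero constant, the closed-loop characteristic polynomial is $\det P$ times the characteristic polynomials of the controller and the actuators. The latter are Hurwitz, so the loop is internally stable.

*(ii)* We use a standard bound [18, Ch. 4]. If a scalar rational function is stable and strictly proper, the $L_1$ norm of its impulse response is at most twice the sum of its Hankel singular values. It is therefore at most twice its degree times its $H_\infty$ norm.

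Fix $\lambda,k,\eta,N$. Write $P_\epsilon$ for $P$, and $P_0$ for the same expression with $F=1$. The choice $F=1$ satisfies (10c) and (12), so the proof of (13) applies to $P_0$ as well.

For $|z|\ge Z$, inequalities (9) and (12) give $|G+kFa|\ge\eta/2$. By (16), both $s^iP_\epsilon^{-1}$ and $s^iP_0^{-1}$ are $O(1/|s|)$ in the right half-plane, uniformly in $\epsilon$ and the unknown parameters. On bounded subsets of the closed half-plane, (10c) and (13) give, again uniformly,
$$P_\epsilon^{-1}-P_0^{-1}=P_\epsilon^{-1}(P_0-P_\epsilon)P_0^{-1}=O(\epsilon).$$
Thus $\|s^i(P_\epsilon^{-1}-P_0^{-1})\|_\infty\to0$ uniformly as $\epsilon\to0$.

By Cramer's rule, the entries of $s^iP_0^{-1}$ have degrees bounded independently of $\lambda$, $k$ and $N$. Their $L_1$ norms are therefore $O(1/\lambda)$ by (13). The entries of the difference have degrees bounded independently of $\epsilon$, so their $L_1$ norms tend to zero with $\epsilon$. Choose $\epsilon$ so that these norms are at most $1/\lambda$. ∎

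## Appendix C: Proof of Theorem 1 (Performance Recovery)

Assume $\delta\le1$. We work on the maximal interval on which $\|x-x_*\|<\delta$. On this interval, $x$ and $f$ have bounds that do not depend on the design. So does the free response $v^0$ of the actuators, because changing $\tau_i$ only rescales its time axis.

On $[0,t_0]$ we have $u=0$, so $y^{(n)}$ is uniformly bounded and $x-x_*=O(t_0)$. For small $t_0$, the interval therefore extends beyond $t_0$. The samples of $y$ differ by $O(t_0^n)$ from its Taylor polynomial of degree $n-1$ at $t_0$. The $i$-th derivative of the interpolant thus has error $O(t_0^{n-i})$. Consequently $x_c(t_0)-x(t_0)=O(t_0)$. Stability of (2) then gives $x_c-x_*=O(t_0)$ for all $t\ge t_0$.

Let $e_0$ solve $(d/dt+1)^ne_0=0$ with the same $n$ initial values as $e$ at $t_0$. Then $e_0,\dots,e_0^{(n)}$ are uniformly $O(t_0)$. The difference $\tilde e=e-e_0$ is the zero-state response of $P^{-1}$, from time $t_0$, to
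$$d=\big[f+Mv^0+JKx_c\big]-\big[Je_0^{(n)}+M\mathcal AM^\top Ce_0\big].$$
For small $t_0$, the first bracket is bounded by a constant $d_0$ independent of the design. Use Lemma 3(ii) to fix $\lambda,k,N,\epsilon$ so that
$$\int_0^\infty\|h\|\,dt\le\frac{\delta}{2(d_0+1)}.$$

The filter $C$ is now fixed and stable, and the peak gain of $A_i(\tau_is)$ is bounded independently of $\tau_i$. The second bracket is therefore $O(t_0)$, and it is at most 1 for small $t_0$. It follows that
$$\|x-x_*\|\le\delta/2+O(t_0)\le3\delta/4$$
for small $t_0$, uniformly in the unknowns.

The controller and the actuators are stable systems driven by bounded signals, so their states remain bounded. The maximal interval is therefore $[0,\infty)$. ∎

## Appendix D: Proof of Theorem 2 (Bandwidth Integral)

Write $L=U/V$ with coprime real polynomials, so that $\deg U<\deg V$. Internal stability implies that $V(s)+U(s)A(\tau s)\ne0$ for $\operatorname{Re}s\ge0$ and $\tau\in[\underline\tau,\bar\tau]$.

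Let $Q_W=\{s\in Q:|s|\ge W\}$. On its circular edge, (6) gives
$$|L(s)|\ge1/|A(\bar\tau s)|\ge\kappa.$$
Since $\kappa>r_0\ge1$, we have $B>W$.

Call $\nu$ *admissible* if $\nu>\underline\tau B$ and $|A(j\mu)|>1/\kappa$ for all $0\le\mu\le\nu$. Every admissible $\nu$ is less than $\bar\tau W$. For $r\in(r_0,\kappa)$, the frequency $\nu(r)$ is admissible.

**Step 1: omitted values.** *If $\nu$ is admissible and $\Theta<\pi$ on $[0,\nu]$, then $L\ne-1/A(j\nu)$ on $Q_W$.*

For $0\le t\le1$, put
$$w_t(s)=(1-t)\underline\tau s+jt\nu,\qquad h_t(s)=V(s)+U(s)A(w_t(s)).$$
These functions are analytic near $Q_W$. Because $A$ is bounded on the right half-plane, they have no zeros of large modulus in $Q_W$, uniformly in $t$. By stability, $h_0$ has no zero in $Q_W$. We check that for $t>0$ there is no zero on any of the three edges.

*Real edge.* Here $A(w_t)$ is not real. If $\underline\tau=0$, this follows from $0<\Theta(t\nu)<\pi$. For a chain of lags, it follows from
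$$0<\sum_l\arg(1+\theta_lw_t)\le\Theta(t\nu)<\pi.$$
Since $U(s)$ and $V(s)$ are real and not both zero, $h_t(s)\ne0$.

*Circular edge.* Here $|LA(w_t)|>1$. If $\underline\tau=0$, this follows from admissibility. For a chain of lags, $\nu<\bar\tau W$ gives
$$|1+\theta_lw_t|\le(1-t)|1+\theta_l\underline\tau s|+t|1+j\theta_l\nu|<|1+\theta_l\bar\tau s|,$$
so $|A(w_t)|>|A(\bar\tau s)|$.

*Imaginary edge.* Let $s=j\omega$ with $\omega\ge W$. If $\underline\tau\omega\le\nu$, then $w_t=\tau s$ with $\tau=(1-t)\underline\tau+t\nu/\omega\in[\underline\tau,\bar\tau]$, and stability applies. Otherwise $\underline\tau>0$ and $\omega>B$. Then $|L|<1$, while $|A(w_t)|\le1$ because $A$ is a chain of lags.

By the argument principle, the number of zeros of $h_t$ in $Q_W$ does not depend on $t$. Hence $h_1$ has none, which is the claim.

**Step 2: a downward crossing.** *For $0<r<\kappa$, there is a real $\sigma>W$ at which $L(\sigma)=r$ and $L-r$ changes sign from positive to negative.*

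The real function
$$T(\sigma)=\frac{U(\sigma)-rV(\sigma)}{h_0(\sigma)}=\frac{L(\sigma)-r}{1+L(\sigma)A(\underline\tau\sigma)}$$
is continuous on $[W,\infty)$ and tends to $-r$. Also, $A(\underline\tau\sigma)>0$.

We have $T(W)>0$. Indeed, if $L(W)>0$, then $L(W)\ge\kappa>r$. If $L(W)<0$, then (6) makes the denominator negative, as is the numerator. If $W$ is a pole of $L$, then $T(W)=1/A(\underline\tau W)$.

Thus $T$ changes sign from positive to negative at some point. At that point $L=r$ and $1+LA>0$, which proves the claim.

**Step 3: proof of (i).** Suppose that (i) fails. Then the first frequency $\nu_u$ with $\Theta(\nu_u)=\pi$ is admissible. When $\underline\tau>0$, this uses $\Theta(\underline\tau B)<\pi$ and the monotonicity of $\Theta$ for a chain of lags.

Put $r=-1/A(j\nu_u)\in(0,\kappa)$, and take $\sigma$ from Step 2. Near $\sigma$ we can write $L-r=-\varphi^{2l+1}$ for an integer $l\ge0$. Here $\varphi$ is analytic and real on the real axis, with $\varphi(\sigma)=0$ and $\varphi'(\sigma)>0$. Hence $L(Q_W)$ contains every point of the open lower half-plane that is sufficiently close to $r$.

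As $\nu\uparrow\nu_u$, the points $-1/A(j\nu)$ approach $r$ through the lower half-plane. By Step 1 they are omitted. This is a contradiction.

**Step 4: level arcs.** Let $r\in(r_0,\kappa)$, excluding the finitely many moduli of critical values of $L$. Let $\sigma(r)$ be the largest point given by Step 2. It is piecewise analytic in $r$, and $L'(\sigma(r))<0$.

The level set $\{|L|=r\}$ is compact and contains no critical point. We can therefore continue the solution of
$$L(s(\theta))=re^{-j\theta},\qquad s(0)=\sigma(r),$$
for all $\theta\ge0$. Since $s'(0)=-jr/L'(\sigma(r))$, the curve enters the interior of $Q_W$. It cannot meet the real edge for $0<\theta<\pi$. It cannot meet the circular edge, because $r<\kappa$.

At $\theta=\operatorname{PM}(r)\in(0,\pi)$, the value of $L$ is $-1/A(j\nu(r))$. By Step 1, the curve is then outside $Q_W$. It therefore first reaches the imaginary edge at some $\theta_r<\operatorname{PM}(r)$. Because $r>1$, it does so at a frequency in $[W,B]$.

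Pass to the coordinate $\zeta=\ln(s/W)$, and put $b=\ln(B/W)$. The region $Q_W$ becomes a half-strip of width $\pi/2$. The curve for $0\le\theta\le\theta_r$ becomes an arc $\Gamma_r$ from the bottom of the half-strip to the segment $[0,b]+j\pi/2$.

The map $(r,\theta)\mapsto\zeta$ is injective, because $L=re^{-j\theta}$ with $0\le\theta<\pi$. Locally it is a conformal function of $\ln r-j\theta$, so its area element is $|\partial_\theta\zeta|^2\,d\theta\,dr/r$.

**Step 5: proof of (ii).** Let $E$ be the set of points of the half-strip within distance $\pi/2$ of the segment. Its area is $\pi b/2+\pi^3/16$. Each $\Gamma_r$ has length at least $\pi/2$ inside $E$. By the Cauchy–Schwarz inequality,
$$\frac{\pi^2}4\le\operatorname{PM}(r)\int_0^{\theta_r}\mathbf 1_E(\zeta)\,|\partial_\theta\zeta|^2\,d\theta.$$
Divide by $r\operatorname{PM}(r)$ and integrate in $r$:
$$\frac{\pi^2}4\int_{r_0}^\kappa\frac{dr}{r\operatorname{PM}(r)}\le\frac{\pi b}2+\frac{\pi^3}{16}.$$
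Since $\pi^2/8<\ln4$, this gives (14).

**Step 6: proof of (iii).** Let $\psi=sL'(s)/L(s)$, the derivative of $\ln L$ with respect to $\zeta$. On $\Gamma_r$ we have $|\psi|=1/|\partial_\theta\zeta|$. For $r\in(\kappa/2,\kappa)$,
$$\int_{\Gamma_r}|\psi|\,|d\zeta|=\theta_r\le\pi\beta/4.$$
The part of $\Gamma_r$ on which $|\psi|>\beta$ thus has length at most $\pi/4$, and the rest has length at least $\pi/4$. Integrating in $dr/r$ gives
$$I:=\iint_{\{|\psi|\le\beta\}}|\psi|\ \ge\ \frac\pi4\ln2,$$
where the integral is with respect to area in the half-strip.

Now $\psi=\sum_l\pm s/(s-p_l)$, where $p_l$ runs over at most $2(D+n)$ zeros and poles of $L$, counted with multiplicity. Terms with $p_l=0$ are integers. Every other term is within $1/(e^{|x_l|}-1)$ of an integer, where $x_l=\ln|s/p_l|$. When $|\psi|\le\beta\le1/2$, zero is a nearest integer to $\psi$. Therefore
$$|\psi|\le\sum_{p_l\ne0}\min\Big(\beta,\frac1{e^{|x_l|}-1}\Big).$$
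The integral of each summand over the full strip is $\pi[\beta\ln(1+1/\beta)+\ln(1+\beta)]$. Hence
$$I\le2\pi(D+n)\,\beta\,[1+\ln(1+1/\beta)],$$
and (15) follows. ∎

## Appendix E: Proof of Theorem 3 (The $180^\circ$ Threshold)

*Sufficiency.* Suppose (i) holds. Lemma 3(i) with large $\lambda$ gives (ii).

For (iii), use Lemma 3(ii) to arrange that $\ell\int_0^\infty\|h\|\,dt<1$ for all $\tau$. Fix $\tau$. Choose $\alpha>0$, smaller than the decay rate of the linear loop, such that $\ell\int_0^\infty e^{\alpha t}\|h\|\,dt<1$. Variation of constants then bounds $\sup_te^{\alpha t}\|x(t)\|$ by a constant times the norm of the initial closed-loop state. The same type of bound follows for $f$, and hence for the full state. The origin is thus globally exponentially stable.

*Necessity.* Suppose that $\Theta(\nu_u)=\pi$ for some $\nu_u$. Since $A$ has no imaginary zeros, $\nu(r)\to\infty$ as $r\to\infty$. Choose $r>1$ with $\nu(r)\ge\nu_u$.

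Let a stabilizing controller satisfy (6) on $[0,\bar\tau]$. Theorem 2(i) gives $\kappa\le r$. The number $\kappa$ depends only on $A$ and $\bar\tau W$, and it tends to infinity with $\bar\tau W$. Hence $\bar\tau W\le X_A$ for a constant $X_A$ that depends only on $A$. Every $\delta$-attenuating controller therefore has $\delta\ge\frac12(\bar\tau/X_A)^n$, so (ii) fails.

Finally, let $n\ge2$ and suppose that (iii) holds. Take $W>\max(1,X_A/\bar\tau)$ and $\ell=4W^n$. Exponential stability of a $C^1$ autonomous system implies that its linearization is Hurwitz. The linearized controller therefore stabilizes (4) for every $\tau\in[0,\bar\tau]$ and every
$$f=\alpha_0y+\alpha_1\dot y,\qquad\alpha_0^2+\alpha_1^2\le\ell^2.$$
In particular, $H_\tau$ is stable, and $(\alpha_0+j\omega\alpha_1)H_\tau(j\omega)\ne1$ for $\omega>0$.

The numbers $\alpha_0+j\omega\alpha_1$ cover the disc of radius $\ell\min(1,\omega)$. Hence $|H_\tau(j\omega)|\le1/(\ell\min(1,\omega))$. By the maximum principle, $|sH_\tau(s)/(s+1)|\le1/\ell$ on the right half-plane. On $|s|=W$ this gives
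$$|s^nH_\tau(s)|\le2W^n/\ell=1/2.$$
Thus (6) holds, which contradicts $\bar\tau W>X_A$. ∎

## Appendix F: Proof of Theorem 4 (One, Two and Three Lags)

Here $\Theta(\nu)=m\arctan\nu$, $r_0=1$ and $\kappa=(1+X^2)^{m/2}$.

**Lower bounds.** For $m\ge3$, Theorem 2(i) gives $m\arctan X\le\pi$. This proves (iii).

For $m=1$, we have $\operatorname{PM}(r)=\frac\pi2+\arcsin\frac1r\le\frac\pi2(1+\frac1r)$. Then (14) gives $4B/W\ge(\kappa+1)/2\ge X/2$.

For $m=2$, put $r=1+\nu^2$. Then $\operatorname{PM}(r)=2\arctan(1/\nu)\le2/\nu$, so
$$\ln\frac{4B}W\ge\frac\pi2\int_0^X\frac{\nu^2\,d\nu}{1+\nu^2}=\frac\pi2(X-\arctan X).\tag{18}$$
The bandwidth bound follows from $4e^{\pi^2/4}<48$. When $\underline\tau>0$, the lower limit of integration becomes $\underline\tau B$, which gives Remark 3. For large $X$, the number $\beta=\frac8\pi\arcsin\sqrt{2/\kappa}$ has order $1/X$, so (15) gives the bound on $D^*$.

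**Upper bounds.** Take
$$\lambda=\big(12(n+2)/\delta\big)^{1/n},\qquad k=4\bar G(1+R\bar\tau\lambda)^m.$$
Then $\lambda/W$ depends only on $n$, $k=O(X^m)$, and (10a) holds. The nonzero elements of $\mathcal K$ are $a=(1+w)^{-m}$ with $w\in Q$.

In each case below, we verify (10b) and (10c), and choose $\epsilon$ to give equality in (10d). Lemma 3(i) then shows that $C$ is $\delta$-attenuating. Since $L=kF/G$, inequality (9) gives
$$|L(j\omega)|\le2k|F(j\omega)|\qquad\text{for }\omega\ge3R\lambda.\tag{19}$$

*One lag.* Take
$$F(s)=(1+\epsilon s)^{-1}\Big(1+\frac{\epsilon s}{nk}\Big)^{-n}.$$
This filter satisfies (10c), and $|kF-k/(1+\epsilon s)|\le1$ on $Q$. Hence $\operatorname{Re}(1+w+kF)\ge k/|1+\epsilon s|^2$, and
$$\frac1{|1+kFa|}=\Big|1-\frac{kF}{1+w+kF}\Big|\le1+|1+\epsilon s|\le2(1+\epsilon|s|).$$
Thus (10b) holds with $\eta=1/2$, and $\epsilon\lambda$ depends only on $n$. By (19),
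$$B\le\max(3R\lambda,\,2k/\epsilon)=O(XW).$$

*Two lags.* Take (7) with $N=\lceil4(n+1)\sqrt k\,\rceil=O(X)$. Lemma 1 gives (10c). Let $\Psi=\sqrt k\,\Phi^{(n+1)/2}$, using the principal branch. This power has derivative of modulus at most $(n+1)/2$ on the right half of the unit disc. Lemma 1 therefore gives $|\Psi|\le\sqrt k$ and $|\operatorname{Im}\Psi|\le1/2$.

It follows that $\operatorname{Re}(1+w\pm j\Psi)\ge1/2$, and
$$\frac1{|1+kFa|}=\prod_\pm\Big|1\mp\frac{j\Psi}{1+w\pm j\Psi}\Big|\le(1+2\sqrt k)^2.$$
Thus (10b) holds with $\eta=(1+2\sqrt k)^{-2}$, and $1/(\epsilon\lambda)=O(k^2)$. Since $|F(j\omega)|\le2^{N-1}/(\epsilon\omega)$, inequality (19) gives
$$B\le\max(3R\lambda,\,2^Nk/\epsilon)\le We^{cX}.$$
The order of $C$ is at most $(n+1)N+1=O(X)$. ∎
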